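# Saturation Can Destabilize Linear-Threshold Networks That Are Globally Stable for Every Constant Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-threshold networks are used both with and without upper bounds on firing rates, and the standard conditions for global stability are the same in the two cases. We show that no exact condition can have this feature. Call a network stable if it is globally exponentially stable for every constant input. For a given weight matrix, the saturation levels that yield stability form an open cone, and the network without saturation is stable whenever this cone is nonempty. The converse fails. We construct a fully inhibitory nine-node network that is stable without saturation but, for every choice of finite saturation levels, has a periodic orbit for an open set of inputs. Moreover, given any two disjoint compact sets of ratios among $k\ge2$ saturation levels, we construct a larger fully inhibitory network that is stable on the first set and oscillates for some inputs on the second. The oscillation result assumes that the added nodes saturate no lower than the first node. Hence no condition on the weights alone characterizes stability for all saturation levels, and no condition invariant under positive diagonal similarity does so for unit levels.

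## I. Introduction

Neurons cannot fire at arbitrarily high rates, but many models of neuronal populations omit this ceiling. The omission seems harmless for questions of stability. Saturation never increases the gain of a node, and a saturated node, like a silent one, stops responding to its input. A network that is stable for all inputs already tolerates the silencing of any subset of its nodes, so one may expect it to tolerate their saturation too.

The analysis of Nozari and Cortés [1] supports this expectation. They treat bounded and unbounded linear-threshold networks together and remark on how alike the two are. None of their conditions for unique equilibria or for global exponential stability (GES) involves the saturation levels, and neither does the exact condition that they conjecture. Such an exact condition matters in their theory of selective attention, where feedforward selective inhibition succeeds precisely when the task-relevant subnetwork is GES.

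In this work, we study how far a common treatment of the two models can be taken. Stability always passes from the bounded model to the unbounded one. In the other direction, saturation can create oscillations, and the levels at which it does so can be prescribed almost at will.

#### Literature Review

The use of P-matrices and totally Hurwitz matrices in this setting goes back to the work of Hadeler and Kuhn [2] on inhibitory networks. For arbitrary signs, [1] proves that total Hurwitzness is necessary for GES under all constant inputs, and that a common quadratic Lyapunov function for the linear modes is sufficient. Lyapunov diagonal stability is sufficient as well [3], [4]. These certificates, like the multipliers of [5], use only bounds on the slope of the activation function, so they cannot distinguish between saturation levels. Multiplier tests are known to be conservative for the class of all slope-restricted nonlinearities [6]. Tests tailored to unbounded rectifiers are developed in [7], for a fixed system and not for all inputs.

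The closest result to ours is due to Sabău [8], who disproved the conjecture of [1] that total Hurwitzness is sufficient. His example has three nodes, weights of both signs, and a computer-certified periodic orbit. The orbit is present in the unbounded model and in bounded ones, so it does not separate them. Instability of continuous piecewise-linear systems with stable pieces appears earlier in [9]. For the unbounded model with zero input, global attractivity is undecidable [10].

Counterexamples to the Kalman conjecture [11]–[13] show that a saturating feedback loop can oscillate although all the corresponding *linear* loops are stable. Our comparison class is itself nonlinear: we must exclude oscillations for every placement of every threshold in the unbounded network. To our knowledge, it was not known whether GES for all inputs depends on the saturation levels at all.

Several of our tools are classical. We use the integral Lyapunov function of [3], together with averaging and a Popov-type energy [14]. Nearly harmonic oscillations are a standard source of counterexamples [13]. We obtain negative weights by adding strong uniform inhibition, an idea of Smale [15]. The compactness argument in Section IV is in the spirit of Fenichel's uniformity lemma [16].

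#### Statement of Contributions

Our contributions are threefold. First, we show that the saturation levels giving GES for all inputs form an open cone, and that a single point in this cone implies the same property for the unbounded network (Theorem IV.2). Second, we construct a nine-node network that has this property without saturation and loses it for every finite choice of levels (Theorem VI.1). Third, we show that the cone can separate any two disjoint compact sets of ratios among $k$ levels, if further nodes may be added whose levels are at least that of the first node (Theorem VI.3). All weights in these networks are negative, so Dale's law holds. As a by-product, the conjecture of [1] fails for fully inhibitory networks, both bounded and unbounded.

The main obstacle is that an arbitrary input can silence or clip any node, so no part of a construction can be assumed linear. We overcome this by placing a linear filter inside a weakly damped oscillator that involves all of the filter's nodes (Proposition V.2). Clipping one of these nodes then costs the oscillator more energy than the distorted filter can return.

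## II. Preliminaries

### Notation

We write $[x]_0^m=\min\{\max\{x,0\},m\}$, componentwise for vectors. The vector of ones is $\mathbf 1$ and $\|\cdot\|$ is the Euclidean norm. A solution of a differential equation is *ancient* if it is defined and bounded on $(-\infty,0]$. We set $\varpi(\zeta)=\sqrt{1-\zeta^2}$ for $|\zeta|<1$. Elsewhere, including at $\pm\infty$, both $\varpi(\zeta)$ and $\zeta\varpi(\zeta)^3$ are taken to be zero.

### Matrix Analysis

A square matrix belongs to $\mathcal P$ if its principal minors are positive. It belongs to $\mathcal H$, and is called *totally Hurwitz*, if its principal submatrices are Hurwitz. If $-I+W\in\mathcal H$, then $I-W\in\mathcal P$ [1]. We call $W$ *fully inhibitory* if all its entries, including the diagonal ones, are negative.

### Ramp Functions

For $-\infty\le\alpha\le\beta\le\infty$, define the *ramp*
$$\phi_{\alpha,\beta}(\zeta)=\int_0^\zeta \mathbb 1_{(\alpha,\beta)}(\tau)\,d\tau .$$
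When $\alpha<\beta$, a finite $\alpha$ is its *lower kink* and a finite $\beta$ is its *upper kink*. The zero function and the identity are ramps without kinks. Both $\phi(\zeta)$ and $\zeta-\phi(\zeta)$ are nondecreasing, 1-Lipschitz, and zero at the origin. For $r>0$, the function $\phi^r(\zeta)=\phi(r\zeta)/r$ is again a ramp.

The set of ramps is compact under locally uniform convergence. Whenever we extract a convergent sequence of ramps, we also let their endpoints converge in $[-\infty,\infty]$. Vectors of ramps act componentwise.

## III. Problem Formulation

After normalizing the time constant, the network dynamics are
$$\dot x=-x+[Wx+d]_0^m,\qquad 0\le x(0)\le m, \tag{1}$$
where $W\in\mathbb R^{n\times n}$ and the input $d\in\mathbb R^n$ is constant. The vector of saturation levels is either *finite*, $m\in\mathbb R^n_{>0}$, or has all entries infinite, written $m=\infty$.

If $I-W\in\mathcal P$, an equilibrium exists for every $d$. This follows from Brouwer's theorem for finite $m$ and from linear complementarity [17] for $m=\infty$. If in addition $W$ is nonsingular, [1, Thm. IV.1] shows that the equilibrium is unique.

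**Definition III.1 (Stability for all inputs).** The pair $(W,m)$ is *stable* if (1) has a GES equilibrium for every $d\in\mathbb R^n$. We let
$$\mathcal M(W)=\{m\in\mathbb R^n_{>0}\mid (W,m)\text{ is stable}\}.$$

For a positive diagonal matrix $D$, the change of variables $x\mapsto Dx$ gives the equivalence
$$(W,m,d)\sim(DWD^{-1},Dm,Dd). \tag{2}$$
We consider three problems:

1. whether stability for some finite $m$ implies stability for $m=\infty$;
2. whether stability for $m=\infty$ implies stability for some finite $m$;
3. what shapes the set $\mathcal M(W)$ can have.

Section IV solves the first. Section V develops a construction, which Section VI applies to the other two.

## IV. From Bounded to Unbounded Networks

Let $x^*$ be an equilibrium and $\alpha=-(Wx^*+d)$. The error $\xi=x-x^*$ satisfies
$$\dot\xi=-\xi+\phi(W\xi), \tag{3}$$
with $\phi_i=\phi_{\alpha_i,\alpha_i+m_i}$. Every $\alpha\in\mathbb R^n$ arises in this way, from
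$$x^*=[-\alpha]_0^m,\qquad d=-\alpha-Wx^* . \tag{4}$$
An ancient solution of (3) with these ramps gives a trajectory of (1). Indeed, $x(t)=\int_0^\infty e^{-\tau}[Wx(t-\tau)+d]_0^m\,d\tau$ lies between $0$ and $m$. Note also that if $\xi$ solves (3) for $\phi$, then $\xi/r$ solves it for $\phi^r$.

We next collect the ramps seen at all scales. Let $\mathcal F(\infty)$ consist of the vectors of ramps of the form $\phi_{\alpha_i,\infty}$ with $\alpha_i\in[-\infty,\infty]$. For finite $m$, let $\mathcal F(m)$ consist of the vectors of either of two types:

- (a) for some $r>0$, each $\phi_i$ is zero or has two kinks at distance $m_i/r$;
- (b) each $\phi_i$ has at most one kink.

These families are compact and invariant under $\phi\mapsto\phi^r$. Moreover, if finite vectors $m'$ converge to a finite $m$, then every limit of members of $\mathcal F(m')$ lies in $\mathcal F(m)$. To see this, note that a limit of vectors of type (a) has type (a) if $r$ tends to a finite positive value, has type (b) if $r\to0$, and is zero if $r\to\infty$.

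**Lemma IV.1 (Stability and ancient solutions).** The pair $(W,m)$ is stable if and only if (3) has no nonzero ancient solution for any $\phi\in\mathcal F(m)$. If there is no such solution whenever each $\phi_i$ is zero or the identity, then $-I+W\in\mathcal H$.

*Proof.* We begin with the last claim. A linear system without nonzero ancient solutions is Hurwitz. Thus $-I+\Sigma W$ is Hurwitz for each diagonal $\Sigma$ with entries in $\{0,1\}$. After a permutation, this matrix is block triangular, with the corresponding principal submatrix of $-I+W$ as a diagonal block.

($\Rightarrow$) Let $\xi$ be ancient for $\phi\in\mathcal F(m)$. Only the restriction of $\phi$ to a bounded set matters. By placing the missing kinks far away, we may assume that $\phi_i=\phi_{\alpha_i,\alpha_i+m_i/r}$ with all $\alpha_i$ finite and a common $r>0$. Then $r\xi$ is the error of a trajectory of (1). Applying the GES estimate from an initial time tending to $-\infty$ gives $\xi=0$.

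($\Leftarrow$) By the first paragraph, $I-W\in\mathcal P$, so equilibria exist. We claim that there is $T>0$ such that all solutions of (3) with $\phi\in\mathcal F(m)$ satisfy
$$\|\xi(T)\|\le\tfrac12\max_{0\le t\le T}\|\xi(t)\| .$$
Otherwise, scaling and shifting give solutions on $[-T,0]$, with $T\to\infty$, that are bounded by $1$ and have $\|\xi(0)\|\ge1/2$. By compactness of $\mathcal F(m)$ and the Arzelà–Ascoli theorem, a subsequence converges to a nonzero ancient solution. This proves the claim.

Let $M_j$ be the maximum of $\|\xi\|$ on $[jT,(j+1)T]$. The claim gives $M_{j+1}\le\frac12\max\{M_j,M_{j+1}\}$, and hence $M_{j+1}\le M_j/2$. Since $M_0\le e^{(1+\|W\|)T}\|\xi(0)\|$, GES follows. ∎

**Theorem IV.2 (Constraints on the stable set).** For every $W$, the set $\mathcal M(W)$ is open and invariant under multiplication by positive scalars. If it is nonempty, then $(W,\infty)$ is stable.

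*Proof.* The last two claims follow from Lemma IV.1, because $\mathcal F(rm)=\mathcal F(m)$ and $\mathcal F(\infty)\subseteq\mathcal F(m)$. For openness, let a finite $m$ be a limit of finite vectors $m'\notin\mathcal M(W)$. Each $m'$ has an ancient solution, which we scale and shift to have supremum at most $1$ and $\|\xi(0)\|\ge1/2$. A subsequence converges to a nonzero ancient solution for a member of $\mathcal F(m)$. Thus $m\notin\mathcal M(W)$. ∎

## V. Inhibitory Networks with a Prescribed Energy Balance

Our networks consist of an oscillator and $k\ge2$ further nodes, which we call *probes*. The oscillator drives each probe with a sinusoid. The probe outputs are filtered and added to the input of the first probe, which acts back on the oscillator. The following quantity measures the energy supplied by this loop.

**Definition V.1 (Filters and their gain).** A *filter* of even order $\ell$ is a triple $\Lambda\in\mathbb R^{\ell\times\ell}$, $B\in\mathbb R^{\ell\times k}$, $C\in\mathbb R^{1\times\ell}$ such that $\Lambda+\Lambda^T$ is positive definite, $\det(I-\Lambda)\neq0$, and $CB=0$. Given ramps $\phi_1,\dots,\phi_k$, let $f_i(t)=\phi_i(\cos t)$ and
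$$Y(t)=\int_0^\infty Ce^{-\Lambda\tau}Bf(t-\tau)\,d\tau,\qquad J(\phi)=-\frac1{2\pi}\int_0^{2\pi}\dot f_1(t)Y(t)\,dt . \tag{5}$$
We call $J$ the *gain*. For a longer vector of ramps, $J$ uses the first $k$ components.

We have $|f_i|\le1$ and $|\dot f_i|\le1$. When the ramps converge, $f$ converges uniformly and $\dot f$ converges almost everywhere. Hence $J$ is continuous.

**Proposition V.2 (Realization).** Fix a filter and numbers $\theta,\delta>0$ and $R>1$. There is a nonsingular, fully inhibitory $W$ of size $n=k+\ell+3$ such that the following hold for every vector $\phi$ of $n$ ramps.

1. If (3) has a nonzero ancient solution, then $J(\phi^r)>\theta-\delta$ for some $r>0$.
2. If $J(\phi)>\theta+\delta$ and $J(\phi^R)<\theta-\delta$, and if $\phi_j$ is the identity on $[-2R,2R]$ for all $j>k$, then (3) has a nonconstant periodic solution.

*Proof.* *Step 1: The weights.* Let $N=\ell+3$, which is odd. Define $\mathbf c,\mathbf s\in\mathbb R^N$ by $\mathbf c_j=\cos(2\pi j/N)$ and $\mathbf s_j=\sin(2\pi j/N)$. Let the columns of $F$ be an orthonormal basis of $\{\mathbf c,\mathbf s,\mathbf 1\}^\perp$. We write each $z\in\mathbb R^N$ as
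$$z=q\,\mathbf c+p\,\mathbf s+Fw+w_0\mathbf 1$$
and call $a=\sqrt{q^2+p^2}$ its *amplitude*. Let $\Pi$ be the orthogonal projection onto the plane spanned by $\mathbf c$ and $\mathbf s$, so that $\|\Pi z\|^2=Na^2/2$.

For parameters $b>0$, $\lambda\ge2$, and $0<\gamma\le1/2$, define a matrix $A$ and a vector $u$ by
$$A\mathbf c=\mathbf s,\quad A\mathbf s=-\mathbf c,\quad AF=F\Lambda,\quad A\mathbf 1=\lambda\mathbf 1,\qquad u^Tz=q+Cw+\tfrac b\lambda w_0 .$$
Set
$$A_\gamma=A+\theta\gamma^2\Pi,\qquad V_0=FB-[\mathbf s\ \ 0\ \cdots\ 0]-b\,\mathbf 1_N\mathbf 1_k^T,\qquad V=[\gamma V_0\ \ \ I-A_\gamma],$$
and
$$W=\begin{bmatrix}\mathbf 1_ku^TV\\ V\end{bmatrix}-\gamma^2\begin{bmatrix}I_k&0\\0&0\end{bmatrix}. \tag{6}$$

We check the signs block by block.

- The matrix $V_0$ is negative for large $b$.
- The row $u^T(I-A_\gamma)$ equals $-\frac{b(\lambda-1)}{\lambda N}\mathbf 1^T$ plus a row bounded independently of $b,\lambda,\gamma$. It is thus negative for large $b$.
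- Since $CB=0$, we have $u^TV_0=-(b^2/\lambda)\mathbf 1_k^T$.
- The matrix $I-A_\gamma$ equals $-\frac\lambda N\mathbf 1\mathbf 1^T$ plus a bounded matrix. It is thus negative for large $\lambda$.

Fix $b$ and then $\lambda$ so that $W$ is fully inhibitory and $kb^2/\lambda^2\le\delta/2$. Row elimination gives $\det W=(-\gamma^2)^k\det(I-A_\gamma)\ne0$.

We now append $w_0$ to $w$. Accordingly, we append the diagonal entry $\lambda$ to $\Lambda$, the row $-b\mathbf 1_k^T$ to $B$, and the entry $b/\lambda$ to $C$. This changes (5) by at most $kb^2/\lambda^2$. It therefore suffices to prove both claims for the enlarged triple, with $\delta/2$ in place of $\delta$. We keep the same symbols and show that every sufficiently small $\gamma$ works. Constants below are independent of $\gamma$ and of the ramps.

*Step 2: The energy balance.* Since $I-A_\gamma$ is invertible, $z=V\xi$ and $\xi_1,\dots,\xi_k$ are coordinates for (3). Let
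$$\psi_j=z_j-\phi_{k+j}(z_j),\qquad g_i=\phi_i(q+Cw-\gamma^2\xi_i)\quad(i\le k).$$
Thus $\psi$ measures clipping in the oscillator, and $g$ is the output of the probes. Equation (3) becomes
$$\dot z=-A_\gamma z+(A_\gamma-I)\psi+\gamma V_0g,\qquad \dot\xi_i=-\xi_i+g_i . \tag{7}$$
In components,
$$\begin{aligned}\dot q&=p-\theta\gamma^2q+O(\|\psi\|),\\ \dot p&=-q-\theta\gamma^2p-\gamma g_1+O(\|\psi\|),\\ \dot w&=-\Lambda w+\gamma Bg+O(\|\psi\|).\end{aligned}\tag{8}$$
Define
$$E=\frac{a^2}2+\gamma\int_0^q\phi_1(\zeta)\,d\zeta,\qquad \chi=\frac2N(\Pi z)^T(A-I)\psi .$$
On bounded sets, (7) gives
$$\dot E=\chi-\theta\gamma^2a^2-\gamma p\,\big(g_1-\phi_1(q)\big)+O(\gamma\|\psi\|+\gamma^3). \tag{9}$$

*Step 3: Proof of claim 1.* Suppose the claim fails along a sequence $\gamma\to0$. For each such $\gamma$, take a nonzero ancient solution whose ramps satisfy $J(\phi^r)\le\theta-\delta$ for all $r$. By (7), for $i\le k$,
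$$\sup|\xi_i|\le\sup|u^Tz|+\gamma^2\sup|\xi_i| .$$
Hence $z\not\equiv0$. We scale so that $\sup\|z\|^2=N/2$, which bounds $z$ and $\xi_1,\dots,\xi_k$ uniformly. Passing to a subsequence, the ramps converge to some $\bar\phi$ with $J(\bar\phi)\le\theta-\delta$.

For any times $t_\gamma\le0$, a subsequence of $z(t_\gamma+\cdot)$ converges locally uniformly to an ancient solution of the $z$-equation with $\gamma=0$ and ramps $\bar\phi$. By Lemma A.2 in the Appendix, this limit is a rotation with $w=0$ and $\psi=0$. It follows that
$$\sup\|w\|\to0,\qquad\sup\|\psi\|\to0,\qquad\sup a\to1,$$
and that $\bar\phi_j$ is the identity on $[-1,1]$ for $j>k$. For small $\gamma$, Lemma A.1 therefore gives
$$\chi\le-\frac1{2N}\|\psi\|_1\quad\text{whenever }a\ge\tfrac12 . \tag{10}$$

Choose $t_1\le0$ with $E(t_1)\ge\sup E-\gamma^2$. Let $\mathcal I=[t_1-T,t_1]$, where $T=2\pi\lceil1/\gamma\rceil$. While $a\ge1/2$, equations (9) and (10) give $\dot E\le o(\gamma)$. Going backward from $t_1$ across $\mathcal I$, the energy can thus fall by only $o(1)$. Consequently, $a\to1$ uniformly on $\mathcal I$.

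Split $w=\gamma\bar w+\tilde w$, where $\bar w(t)=\int_0^\infty e^{-\Lambda\tau}Bg(t-\tau)\,d\tau$. Then $\dot{\tilde w}=-\Lambda\tilde w+O(\|\psi\|)$, and $\tilde w=o(1)$ at the left end of $\mathcal I$. Hence
$$\int_{\mathcal I}\|\tilde w\|\,dt\le o(1)+O\Big(\int_{\mathcal I}\|\psi\|_1\,dt\Big).$$
Let $\Delta=-p\,[\phi_1(q+\gamma C\bar w)-\phi_1(q)]/\gamma$, which is uniformly bounded. Integrating (9) over $\mathcal I$, we obtain
$$-\gamma^2\le\gamma^2\int_{\mathcal I}(\Delta-\theta a^2)\,dt+o(\gamma)-\Big(\frac1{2N}-O(\gamma)\Big)\int_{\mathcal I}\|\psi\|_1\,dt . \tag{11}$$
For small $\gamma$, the last term is nonpositive and can be dropped.

The mean of $\Delta$ over a subinterval of $\mathcal I$ of length $2\pi$ tends to $J(\bar\phi)$, uniformly in the subinterval. Indeed, take any sequence of such subintervals. After time shifts and extraction of a subsequence, $(q,p)\to(\cos t,-\sin t)$ and $C\bar w\to Y$, with $f$ and $Y$ defined by $\bar\phi$. Then $\Delta\to-\dot f_1Y$, except when $\cos t$ is a limiting endpoint of the first ramp. Dominated convergence gives the assertion.

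Dividing (11) by $\gamma^2T\sim2\pi\gamma$ now yields $J(\bar\phi)\ge\theta$, a contradiction.

*Step 4: Proof of claim 2.* Set $\psi=0$ in (7). We verify at the end that the solution found is consistent with this choice. Let $v=(w/\gamma,\xi_1,\dots,\xi_k)$ and $\Gamma=\operatorname{diag}(\Lambda,I_k)$. The equations for $(q,p,v)$ extend continuously to $\gamma=0$. There, $(q,p)$ rotates and drives a linear system for $v$ with matrix $-\Gamma$. For each $r>0$, this limiting system has a unique periodic solution with $q=r\cos t$. Let $v^*(r)$ be its value of $v$ at $t=0$, which is continuous in $r$ and in the ramps.

On the section $\{p=0,\ q>0\}$, use the coordinates $r=\sqrt{2E}$ and $v$. For small $\gamma$, the first-return map is defined and continuous when $1\le r\le R$ and $\|v-v^*(r)\|\le1$. By continuous dependence, (9), and the dominated convergence argument of Step 3, it satisfies
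$$\begin{aligned}v^+&=v^*(r)+e^{-2\pi\Gamma}\big(v-v^*(r)\big)+o(1),\\ E^+-E&=2\pi\gamma^2\Big[r^2\big(J(\phi^r)-\theta\big)+O\big(\|v-v^*(r)\|\big)+o(1)\Big].\end{aligned}$$
The errors are uniform in $r$, $v$, and the ramps, because all three range over compact sets.

Choose $\epsilon\in(0,1)$ so that the $O$-term has magnitude below $\delta/4$ on
$$Z=\{(r,v)\mid 1\le r\le R,\ \|v-v^*(r)\|\le\epsilon\}.$$
For small $\gamma$, the map increases $r$ near $r=1$ and decreases it near $r=R$. These neighborhoods can be chosen independently of the ramps, by uniform continuity of $J$. Elsewhere it changes $r$ by $O(\gamma^2)$. Since $\|e^{-2\pi\Gamma}\|<1$, we also have $\|v^+-v^*(r^+)\|<\epsilon$.

Thus $Z$, which is homeomorphic to a closed ball, is mapped into its interior. Brouwer's theorem gives a nonconstant periodic solution. Along it, $\|z\|_\infty\le R+o(1)<2R$, so $\psi=0$ does hold. ∎

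**Remark V.3 (Open sets of inputs).** Suppose that $I-W\in\mathcal P$, that claim 2 applies to the ramps $\phi_{\alpha_i,\alpha_i+m_i}$, and that the kinks of the nodes $j>k$ lie outside $[-2R,2R]$. Then claim 2 applies for all nearby $\alpha$. The map $\alpha\mapsto d$ in (4) is continuous, and it is injective because equilibria are unique. By invariance of domain, (1) has a nonconstant periodic trajectory for a nonempty open set of inputs. □

## VI. Destabilization by Saturation

### A. A Network Destabilized by Every Saturation

An unbounded node has a convex response, so the second harmonic that it generates from a sinusoid has a fixed sign, whatever its threshold. A node operating near saturation generates the opposite sign. The next result exploits this difference. It also uses the third harmonic, to stop the growth of the oscillation at a finite amplitude.

**Theorem VI.1 (Nine-node network).** There is a nonsingular, fully inhibitory $W\in\mathbb R^{9\times9}$ such that

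1. $(W,\infty)$ is stable;
2. for every finite $m$, the dynamics (1) has a nonconstant periodic trajectory for a nonempty open set of inputs.

In particular, $\mathcal M(W)$ is empty.

*Proof.* For a ramp $\phi=\phi_{\alpha,\beta}$, let $\hat\phi(j)=\frac1{2\pi}\int_0^{2\pi}\phi(\cos t)\cos jt\,dt$. Integration by parts gives $\hat\phi(j)=\frac1{j\pi}\int_0^\pi\phi'(\cos t)\sin t\,\sin jt\,dt$, and hence
$$3\pi\hat\phi(2)=\varpi(\alpha)^3-\varpi(\beta)^3,\qquad 3\pi\hat\phi(3)=\alpha\varpi(\alpha)^3-\beta\varpi(\beta)^3 . \tag{12}$$

Take $k=2$, $\ell=4$, and, for $\mu>0$,
$$\Lambda=\operatorname{diag}\left(\begin{bmatrix}\mu&-2\\2&\mu\end{bmatrix},\begin{bmatrix}\mu&-3\\3&\mu\end{bmatrix}\right),\quad B=\begin{bmatrix}0&0&0&0\\0&1&0&1\end{bmatrix}^T,\quad C=\mu\,[c_2\ \ 0\ \ c_3\ \ 0].$$
This is a filter. Its impulse response from the second probe is $\mu e^{-\mu\tau}(c_2\sin2\tau+c_3\sin3\tau)$.

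As $\mu\to0$, the $2\pi$-periodization of $\mu e^{-\mu\tau}$ tends uniformly to $1/(2\pi)$. Since $f_2$ is even, $Y(t)\to\sum_{j=2,3}c_j\hat\phi_2(j)\sin jt$. Therefore, uniformly over all ramps,
$$J(\phi)\to J_0(\phi)=\sum_{j=2,3}j\,c_j\,\hat\phi_1(j)\hat\phi_2(j).$$
Choose $2c_2=-9\pi^2$ and $3c_3=-9\pi^2\cdot\frac{512}{27}$. Fix $\mu$ so that $|J-J_0|\le0.05$.

By (12), $J_0=0$ if either probe has no kink in $(-1,1)$. If each has exactly one such kink, at $\zeta_1$ and $\zeta_2$ respectively, then
$$J_0=\mp\,\varpi(\zeta_1)^3\varpi(\zeta_2)^3\Big(1+\frac{512}{27}\zeta_1\zeta_2\Big). \tag{13}$$
The sign is minus if the kinks are of the same kind, and plus otherwise. Let $W$ be given by Proposition V.2 with $\theta=2.2$, $\delta=0.1$, and $R=5$.

1\. The members of $\mathcal F(\infty)$ have only lower kinks. The maximum of $\zeta^2\varpi(\zeta)^6$ is $27/256$, attained at $\zeta=\pm1/2$. Thus (13) gives $J_0\le2$, and $J\le\theta-\delta$ on $\mathcal F(\infty)$. Proposition V.2 and Lemma IV.1 show that $(W,\infty)$ is stable.

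2\. By (2) with a scalar $D$, we may assume that $m_i>20$ for all $i$. Place the lower kink of node 1 and the upper kink of node 2 at $1/2$. For $j>2$, take $\alpha_j=-m_j/2$. Then (13) gives
$$J_0(\phi)=2+\tfrac{27}{64},\qquad J_0(\phi^5)\le1+\tfrac{512}{2700}.$$
Hence $J(\phi)>\theta+\delta$ and $J(\phi^R)<\theta-\delta$. Since $I-W\in\mathcal P$ by the first part, Remark V.3 completes the proof. ∎

### B. Prescribed Dependence on the Saturation Levels

Theorem VI.1 leaves open whether all *finite* saturation levels behave alike. To distinguish between them, we need filters that measure the distance between kinks.

For a function $G$ and ramps $\phi,\tilde\phi$, define
$$S_G(\phi,\tilde\phi)=\sum_{\zeta,\tilde\zeta}\sigma\tilde\sigma\,\varpi(\zeta)\varpi(\tilde\zeta)\,G(\arcsin\zeta+\arcsin\tilde\zeta).$$
Here $\zeta$ and $\tilde\zeta$ range over the kinks of $\phi$ and $\tilde\phi$ in $(-1,1)$. The signs $\sigma$ and $\tilde\sigma$ are $+1$ for lower kinks and $-1$ for upper kinks. The following lemma is proved in the Appendix.

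**Lemma VI.2 (Kink detection).** Let $0<\eta<1$. Let $G_2,\dots,G_k$ be smooth even functions, supported in $[-\eta,\eta]$ and bounded by $1$ in absolute value. There is a filter such that, for all ramps,
$$\Big|J(\phi)-\sum_{i=2}^kS_{G_i}(\phi_1,\phi_i)\Big|\le c_0k\eta,$$
where $c_0$ is an absolute constant.

By Theorem IV.2, only ratios of saturation levels can matter. We write $\nu(m)=(m_2/m_1,\dots,m_k/m_1)$ and index its entries by $2,\dots,k$.

**Theorem VI.3 (Separation of arbitrary compact sets).** Let $k\ge2$, and let $K_0,K_1\subset\mathbb R^{k-1}_{>0}$ be disjoint nonempty compact sets. There are $n>k$ and a nonsingular, fully inhibitory $W\in\mathbb R^{n\times n}$ such that

1. $(W,\infty)$ is stable;
2. $(W,m)$ is stable for every finite $m$ with $\nu(m)\in K_0$;
3. if $m$ is finite, $\nu(m)\in K_1$, and $m_j\ge m_1$ for all $j>k$, then (1) has a nonconstant periodic trajectory for a nonempty open set of inputs.

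*Proof.* We use (2) twice. By rescaling nodes $2,\dots,k$, we may assume that $K_0\cup K_1\subset[\nu_0,1/2]^{k-1}$ for some $\nu_0>0$. By rescaling the remaining nodes at the end, it suffices to prove claim 3 under the condition $m_j\ge Mm_1$, for some constant $M$.

Choose $0<\epsilon\le\nu_0/20$ such that the distance between $K_0$ and $K_1$ in the maximum norm exceeds $8\epsilon$. Choose $\nu^1,\dots,\nu^L\in K_1$ such that every point of $K_1$ is within $\epsilon/2$ of one of them. Let $S_{\max}=4(k-1)$, and take $\eta>0$ so small that $c_0k\eta<\epsilon/8$ and $S_{\max}\eta^2<\epsilon/8$.

*Step 1: One cluster for each target.* Let
$$\vartheta_l=\frac\eta2+3^{l-L}\frac{\nu_0\eta}5,\qquad l=1,\dots,L .$$
Call $(\vartheta,\ \vartheta+Q,\ \vartheta+P,\ \vartheta+P+Q)$ a *balanced quadruple* if $P>0$ and $\nu_0P/2\le Q\le P$.

The set $\{\pm\vartheta_l\}$ contains no balanced quadruple. If all four points had the same sign, the equality of the outer and inner sums would make a power of $3$ at most the sum of two smaller powers. If both signs occurred, then $P+Q\ge\eta$, so $P\ge Q\ge\nu_0\eta/4$. But two of the three points $\vartheta$, $\vartheta+Q$, $\vartheta+P+Q$ share a sign, and are therefore less than $\nu_0\eta/5$ apart.

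For $h>0$, set $h_l=2^lh$ and call the intervals $\pm[\vartheta_l-h_l,\vartheta_l+2h_l]$ *clusters*. Fix $h$ so small that the clusters are disjoint, lie in $\{\eta/4<|\vartheta|<\eta\}$, and have the following property: every balanced quadruple in their union lies in a single cluster. Such an $h$ exists, since otherwise a limit as $h\to0$ would be a balanced quadruple in $\{\pm\vartheta_l\}$.

For $i=2,\dots,k$, define a smooth even function $G_i$ as follows. It vanishes outside the clusters. On $[-1,2]$, the function $t\mapsto G_i(\vartheta_l+h_lt)$ consists of four bumps,
$$\text{centered at}\quad 0,\ \ \nu^l_i,\ \ 1,\ \ 1+\nu^l_i,\qquad\text{with signs}\quad +,\ -,\ -,\ + .$$
Each bump has magnitude at most $1$, has magnitude exactly $1$ within $\epsilon$ of its center, and vanishes beyond distance $2\epsilon$. Their supports are disjoint.

Let $S(\phi)=\sum_{i=2}^kS_{G_i}(\phi_1,\phi_i)$. Lemma VI.2 gives a filter with $|J-S|<\epsilon/8$. Let $W$ be given by Proposition V.2 with
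$$\theta=S_{\max}-\epsilon/2,\qquad\delta=\epsilon/4,\qquad R=10 .$$

*Step 2: Stability.* Suppose that $m=\infty$ or $\nu(m)\in K_0$, and that $(W,m)$ is not stable. By Lemma IV.1 and Proposition V.2, some $\phi\in\mathcal F(m)$ has $S(\phi)>S_{\max}-\epsilon$.

The sum $S$ has at most $S_{\max}$ terms, each at most $1$. So all the terms are present, and each exceeds $1-\epsilon$. In particular, every probe has two kinks $\alpha_i<\beta_i$, and $\varpi>1-\epsilon$ on $[\alpha_i,\beta_i]$. This is impossible for $m=\infty$, which proves claim 1.

For finite $m$, the widths $\beta_i-\alpha_i$ are proportional to $m_i$. Let
$$P=\arcsin\beta_1-\arcsin\alpha_1,\qquad Q_i=\arcsin\beta_i-\arcsin\alpha_i .$$
The derivative of $\arcsin$ is $1/\varpi$, and $\nu_i(m)\le1/2$. Therefore
$$|Q_i/P-\nu_i(m)|\le\epsilon . \tag{14}$$
Thus the four arguments of $G_i$ form a balanced quadruple, on which $G_i$ has signs $+,-,-,+$. They lie in one cluster, say with index $l$. By reflection, we may take the cluster to be positive.

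The outer points must belong to the two outer bumps. The inner points have the same sum as the outer ones, and $1-\nu_i^l\ge1/2>8\epsilon$. Hence they belong to different inner bumps. We conclude that
$$|P/h_l-1|\le4\epsilon,\qquad |Q_i/h_l-\nu_i^l|\le4\epsilon .$$
Since $4\epsilon\le0.1$ and $h_l=2^lh$, the first inequality determines $l$ from $P$. So $l$ is the same for every $i$. The two inequalities also give $|Q_i/P-\nu_i^l|\le6\epsilon/0.9<7\epsilon$. With (14), this places $\nu(m)$ within $8\epsilon$ of $\nu^l\in K_1$. This contradiction proves claim 2.

*Step 3: Oscillation.* Let $\nu(m)\in K_1$ be within $\epsilon/2$ of $\nu^l$. Scale $m$ so that $m_1=h_l$. Take $\alpha_1=\sin\vartheta_l$ and $\alpha_i=0$ for $i=2,\dots,k$.

All the kinks of the probes lie in $[0,\eta]$, where $\arcsin$ has slope between $1$ and $1+\eta^2$. In the coordinate $t$ of the cluster, the four arguments of $G_i$ are thus within $\epsilon/2+2\eta^2\le\epsilon$ of the four centers. Hence $S(\phi)\ge S_{\max}(1-\eta^2)$, and $J(\phi)>\theta+\delta$.

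For $\phi^{10}$, all the arguments of $G_i$ lie in $[0,\eta/4]$. Hence $S(\phi^{10})=0$, and $J(\phi^{10})<\theta-\delta$.

Finally, let $M=40/h$. If $m_j\ge Mm_1$, then $m_j\ge80$, so the choice $\alpha_j=-m_j/2$ makes node $j$ linear on $[-40,40]$. Since $I-W\in\mathcal P$ by claim 1, Remark V.3 proves claim 3. ∎

### C. Limits of Saturation-Independent Conditions

**Corollary VI.4 (A strict hierarchy).** Each of the following properties implies the next:

- (A) $(W,m)$ is stable for every finite $m$;
- (B) $(W,m)$ is stable for some finite $m$;
- (C) $(W,\infty)$ is stable;
- (D) $-I+W\in\mathcal H$.

None of the three implications can be reversed, even for nonsingular, fully inhibitory $W$. Moreover, there are such a matrix $W$ and a positive diagonal $D$ for which $(W,\mathbf 1)$ is stable and $(DWD^{-1},\mathbf 1)$ is not.

*Proof.* The implications follow from Theorem IV.2 and Lemma IV.1. The last one is due to [1]. Theorem VI.3 separates (A) from (B), and Theorem VI.1 separates (B) from (C).

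To separate (C) from (D), repeat the construction of Theorem VI.1 with $-C$ in place of $C$. Ramps without kinks still have $J_0=0$, so Proposition V.2 and Lemma IV.1 give (D). The sign in (13) is now reversed. Taking $m=\infty$, $\alpha_1=\alpha_2=1/2$, and $\alpha_j=-11$ for $j>2$ therefore gives a nonconstant periodic trajectory.

For the last claim, take $\tilde W$ from Theorem VI.3, with $m\in\mathcal M(\tilde W)$ and a finite $m'\notin\mathcal M(\tilde W)$. Apply (2) with $\operatorname{diag}(m)^{-1}$ and with $\operatorname{diag}(m')^{-1}$. ∎

The two matrices in the last claim have the same sign pattern, the same products of weights around cycles, and the same spectrum for each principal submatrix. No test based on these data can therefore be exact, even when all saturation levels equal one. Likewise, any certificate that uses only the slope bounds of the activation function implies (A). However far such a certificate is refined, it cannot become necessary for (C).

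**Example VI.5 (Repeated loss of stability).** Apply Theorem VI.3 with $k=2$, $K_0=\{1,3,\dots,2L+1\}$, and $K_1=\{2,4,\dots,2L\}$. Set all saturation levels except $m_2$ equal to one. As the maximal rate of node 2 increases from $1$ to $2L+1$, the network loses and regains stability at least $L$ times. Its weights and its linear modes do not change, and its equilibrium remains unique for every input. □

**Remark VI.6 (Scope of the constructions).** Proposition V.2 holds for all sufficiently small $\gamma$, but its proof gives no numerical value. The resulting networks have self-inhibition and a weakly damped oscillatory mode. We do not claim that they are typical of brain networks, or that nine nodes are necessary. In Theorem VI.3, the size $n$ depends on $K_0$ and $K_1$, and nothing is asserted for ratios outside these sets. □

## VII. Conclusions

We have studied how GES for all constant inputs depends on the saturation levels of a linear-threshold network. Stability of any bounded version implies stability of the unbounded one. In the reverse direction, every finite saturation can destroy stability, and, with added nodes, the stable levels can separate arbitrary disjoint compact sets of ratios. Both effects occur in fully inhibitory networks. The common treatment of the two models in [1] is thus exact for existence and uniqueness of equilibria, but cannot be made exact for global stability. Open questions include the smallest network size at which the models differ, and the design of practical certificates that use the convexity of the unbounded activation function for all inputs at once.

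## Appendix A. Additional Lemmas and Proofs

The first two lemmas use the notation of the proof of Proposition V.2. In both, $\phi$ denotes the vector of the $N$ oscillator ramps, so that $\psi=z-\phi(z)$. We write $z^\perp=z-\Pi z$.

**Lemma A.1 (Clipping removes energy).** If every $\phi_j$ is the identity on $[-0.96a,0.96a]$ and $\|z^\perp\|_\infty\le0.04a$, then $\chi\le-\frac aN\|\psi\|_1$.

*Proof.* If $\psi_j\ne0$, then $|z_j|>0.96a$. Hence $(\Pi z)_j$ has the sign of $\psi_j$ and magnitude at least $0.92a$. Since $(\Pi z)_j^2+(A\Pi z)_j^2=a^2$, we get $|(A\Pi z)_j|\le0.4a$. Using $A^T\Pi=-A\Pi$,
$$\chi=-\frac2N\sum_j\big[(\Pi z)_j+(A\Pi z)_j\big]\psi_j\le-\frac2N(0.52a)\|\psi\|_1 . \qquad ∎$$

**Lemma A.2 (The uncoupled oscillator).** For any ramps, every ancient solution of
$$\dot z=-Az+(A-I)\psi=-\psi-A\phi(z)$$
has $\psi\equiv0$ and $z^\perp\equiv0$. It is therefore a rotation of constant amplitude.

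*Proof.* Let $U(z)=\sum_j\int_0^{z_j}\phi_j\ge0$. Along solutions,
$$\dot U=-\phi(z)^T\psi-\phi(z)^TA\phi(z)\le0 .$$
Thus $U$ is constant on the backward limit set $\Omega$ of the given solution.

Consider a complete solution in $\Omega$ and write $y=\phi(z)$. Then $y_j\psi_j=0$ for all $j$. Also $y=\Pi y$, because $A+A^T$ is positive definite on the orthogonal complement of the plane and vanishes on the plane. If $y\equiv0$, then $\dot z=-z$, and boundedness gives $z\equiv0$.

Suppose instead that $y(t_0)\ne0$. Since $N$ is odd, any two coordinates determine a vector of the plane. So at most one coordinate of $y(t_0)$ vanishes. For each of the others, $y_j=z_j$ and $\dot y_j=-(Ay)_j$ near $t_0$. Hence $\dot y=-Ay$ wherever $y\neq0$. This equation preserves $\|y\|$, so it holds for all time. Each $y_j$ then has only isolated zeros, and so $\psi\equiv0$.

In either case, $U=\|z\|^2/2$ along the solution. Therefore $\Omega$ is a single circle in the plane, of some amplitude $a_0\ge0$, and every $\phi_j$ is the identity on $[-a_0,a_0]$.

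We return to the given solution. If $a_0=0$, then $U\equiv0$ along it. This gives $\phi(z)\equiv0$ and hence $z\equiv0$.

If $a_0>0$, Lemma A.1 applies at all sufficiently negative times. Since $\frac d{dt}(a^2/2)=\chi\le0$, we have $a\le a_0$ at those times, and therefore
$$|\psi_j|\le\max\{|z_j|-a_0,0\}\le|z_j^\perp| .$$
It follows that, for constants $\kappa_1,\kappa_2>0$,
$$\frac d{dt}\|z^\perp\|^2\le\big(-\kappa_1+\kappa_2\mathbb 1_{\{\psi\ne0\}}\big)\|z^\perp\|^2 .$$
As $t\to-\infty$, the solution on $[t-2\pi,t]$ approaches a rotation of amplitude $a_0$. The fraction of this interval on which $\psi\ne0$ thus tends to zero. Integrating from $-\infty$ gives $z^\perp=0$, and hence $\psi=0$, at all sufficiently negative times. By uniqueness, the solution remains the same rotation thereafter. ∎

*Proof of Lemma VI.2.* Let $H_i$ be the $2\pi$-periodic function with $H_i(\pi+t)=G_i(t)$ for $|t|\le\pi$. It is smooth and even. We first evaluate (5) for the ideal impulse responses
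$$\kappa_1=0,\qquad\kappa_i=\pi H_i'''\,\mathbb 1_{[0,2\pi]}\quad(i\ge2).$$
Three integrations by parts on the circle give
$$J(\phi)=\frac12\sum_{i=2}^k\iint H_i(t-\tau)\,\ddot f_1(dt)\,\ddot f_i(d\tau).$$
The measure $\ddot f_i$ is the sum of a density bounded by $1$ and of atoms. Each kink $\zeta\in(-1,1)$ contributes an atom of mass $\sigma\varpi(\zeta)$ at each of $\pm\arccos\zeta$. The total variation of $\ddot f_i$ is at most $4+2\pi$, and $\int_0^{2\pi}|H_i|\le2\eta$. So the terms that involve a density are $O(\eta)$.

A pair of kinks $\zeta=\cos t$ and $\tilde\zeta=\cos\tilde t$, with $t,\tilde t\in(0,\pi)$, contributes
$$\sigma\tilde\sigma\,\varpi(\zeta)\varpi(\tilde\zeta)\big[H_i(t+\tilde t)+H_i(t-\tilde t)\big].$$
Here $H_i(t+\tilde t)=G_i(\arcsin\zeta+\arcsin\tilde\zeta)$. The second summand vanishes unless $|t-\tilde t|\ge\pi-\eta$, and in that case $\varpi(\zeta)\varpi(\tilde\zeta)\le\eta$. This proves the estimate for the ideal responses.

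It remains to approximate them by a filter. Each $\kappa_i$ is continuous with compact support in $(0,\infty)$. With $X=e^{-\tau}$, the function $\kappa_i/(X^2(1-X))$ is therefore continuous on $[0,1]$. By the Weierstrass theorem, $\kappa_i$ is within $\eta$ in $L^1(0,\infty)$ of a function $X^2(1-X)\mathcal Q_i(X)$, where $\mathcal Q_i$ is a polynomial.

This function is a finite combination of the exponentials $e^{-j\tau}$, $j\ge2$, and it vanishes at $\tau=0$. Such responses are realized by a diagonal $\Lambda$ with entries at least $2$ and with $CB=0$. If needed, we add an unused state to make the order even. Since $|f_i|\le1$ and $|\dot f_1|\le1$, the approximation changes $J$ by at most $k\eta$. ∎
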